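# Attainable Cumulative Growth Rates of Binary Multi-Edge type LDPC Code Ensembles

Claude

*Autonomous unpublished manuscript*

**Summary.** Kasai, Awano, Declercq, Poulliat and Sakaniwa computed the growth rate of the average weight distribution of a given multi-edge type LDPC code ensemble. In this paper, we ask which growth rates can occur. We prove a lower bound by rescaled entropy curves which holds for every binary ensemble, with any degrees and any puncturing. Furthermore, we show by a construction that the bound is the only constraint on the cumulative growth rate, up to taking limits. A function vanishing at zero is a limit of cumulative growth rates if and only if it is an upper envelope of vertical shifts of these curves.

## 1. Introduction

Gallager introduced low-density parity-check (LDPC) codes together with a method for bounding their minimum distance, namely averaging the weight distribution over an ensemble [1]. The multi-edge type LDPC (MET-LDPC) codes of Richardson and Urbanke [2] enlarge the design space considerably. They allow punctured nodes, nodes of degree one and any finite pattern of connections between classes of nodes.

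The exponential growth rate of the average weight distribution is known for regular and irregular ensembles [3, 4, 5], protograph ensembles [6] and doubly-generalized ensembles [7]. Kasai et al. [8] obtained it for MET-LDPC ensembles. They expressed the growth rate $\gamma(\omega)$ through a system of stationary equations and showed that its derivative is $-\log t$, where $t$ is one of the unknowns. For a class of unpunctured ensembles, they related the slope at zero to the stability condition.

These results evaluate one ensemble at a time. They do not tell a designer which weight distributions are available if the degree distribution pair may be chosen freely. To our knowledge, this inverse problem has not been solved before.

In this paper, we solve it for the cumulative growth rate $\Gamma(\omega)=\max_{\omega'\le\omega}\gamma(\omega')$ of binary MET-LDPC ensembles. Let $h$ be the binary entropy function, with natural logarithms, and put

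$$h_\theta(\omega):=\theta\,h\big(\min\{\omega/\theta,\,1/2\}\big),\qquad h_0:=0 .$$

This is the cumulative growth rate of $\theta n$ uncoded bits padded with zeros. We show that the limits of cumulative growth rates are exactly the functions

$$f(\omega)=\sup_{0\le\theta\le1}\{c(\theta)+h_\theta(\omega)\}$$

with $0\le f(0)<\infty$, where $c$ is arbitrary. In the notation of [8], the constraint says that $\omega(1+1/t)$ is nondecreasing and at most 1 where $\Gamma$ has positive derivative. The lower bound behind it applies to $\gamma$ itself, including its negative values. All statements concern ensemble averages.

The constraint resembles the Griffiths inequalities, which were applied to codes by Macris [11]. Those inequalities control only the concave envelope of a weight distribution, and the constraint is in fact false for general linear codes (Section 7). Our proof instead examines the Hessian of the Bethe entropy. The link between average enumerators and the Bethe entropy is due to Vontobel [9] and Mori [10]. The Hessian was related to the stability of belief propagation by Watanabe and Fukumizu [12]. We also use the Bethe functional on random trees [15] and an entropy argument modeled on Bowen [13] and Bordenave and Caputo [14]. The main new ingredients are a diagonal dominance property of parity checks and a test direction built from it.

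The paper proceeds as follows. Section 2 defines the ensembles. Section 3 analyzes a single parity check, and Section 4 transfers the growth rate to a random tree. Section 5 proves the lower bound, and Section 6 gives the matching construction. In Section 7 we derive a sharp upper bound on $\Gamma$ from the rate and the distance.

## 2. Multi-Edge type LDPC Code Ensembles

We begin with an example. In the notation of [8], let

$$\nu(\mathbf r,\mathbf x)=\tfrac12r_1x_1^3+\tfrac12r_1x_1^3x_2^3,\qquad \mu(\mathbf x)=\tfrac14x_1^{12}+\tfrac18x_2^{12}.$$

The variable nodes form two blocks. One layer of checks acts on both blocks, and a second layer acts only on the second block. Section 6 will show that staircases of this kind suffice for our construction.

In general, an ensemble has finitely many variable and check node-types $a$, with $n\nu_a$ nodes of type $a$. The $\nu_a$ are positive rationals, and $n$ runs over the lengths for which all $n\nu_a$ are integers. A node has numbered sockets, whose edge-types are determined by its node-type. There are $nE_i$ sockets of edge-type $i$ on each side. They are joined by a uniform permutation, independently for each $i$.

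A variable node-type is transmitted ($\tau_a=1$) or punctured ($\tau_a=0$), and there are $n$ transmitted nodes. Checks have degree at least one. We write $D$ for the largest degree.

As in [8], a codeword assigns a bit to every variable node so that each check sees an even number of ones. Its weight counts the transmitted ones. Let $A(\ell)$ be the average number of codewords of weight $\ell$. To avoid parity effects, we define

$$\gamma(\omega):=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac1n\log\sum_{|\ell-\omega n|\le\epsilon n}A(\ell),\qquad 0\le\omega\le1 .$$

A *state* $q$ gives each node-type $a$ a distribution $q_a$ of a local word. For a variable node this word is one bit, copied to all its sockets. For a check node it has one bit per socket. We require that, for each $i$, the fraction $p_i$ of ones on the sockets of edge-type $i$ be the same on both sides. The state is *even* if the check distributions are supported on words of even weight. With $H$ denoting entropy, put

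$$F(q):=\sum_a\nu_aH(q_a)-\sum_iE_ih(p_i),\qquad w(q):=\sum_{a\text{ variable}}\tau_a\nu_aq_a(1).$$

The following is the formula of [8] with the coefficients expanded.

**Lemma 1.** *We have $\gamma(\omega)=\max\{F(q): q\text{ even},\ w(q)=\omega\}$, with $\max\emptyset=-\infty$.*

*Proof.* There are $\exp(n\sum_a\nu_aH(q_a)+O(\log n))$ assignments of local words with empirical distributions $q$. The permutations match ones with ones with probability $\prod_i\binom{nE_i}{nE_ip_i}^{-1}$. There are polynomially many empirical distributions. The claim follows since $F$ is continuous and the even states form a rational polytope. ∎

We use $h_\theta$ for $0\le\theta\le2$. It is jointly continuous in $(\theta,\omega)$. For $0<\omega<\theta/2$,

$$h_\theta'(\omega)=\log\Big(\frac\theta\omega-1\Big),\qquad h_\theta''(\omega)=-\frac{1+e^{-h_\theta'(\omega)}}{\omega}.\tag{1}$$

Hence $h_{\theta'}-h_\theta$ is nonnegative and nondecreasing whenever $\theta\le\theta'$.

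## 3. Analysis of a Single Parity Check

It is convenient to allow violated checks at a cost. Fix $0<\eta<1$ and put $\alpha=(1-\eta)/(1+\eta)$. Define

$$F_\eta(q):=F(q)+\log\eta\sum_{a\text{ check}}\nu_aq_a(\text{odd}).$$

Consider a check of degree $d$ and $x\in[0,1]^d$. Let $\Phi(x)$ be the maximum of $H(X)+\Pr(X\text{ is odd})\log\eta$ over random words $X$ with $\Pr(X_j=1)=x_j$. The maximizing law is unique. Since $\Phi$ is concave and upper semicontinuous on a cube, it is continuous. Put

$$\Psi(x):=\Phi(x)-\sum_jh(x_j),\qquad m_j:=1-2x_j .$$

In the open cube, Legendre duality shows that $\Phi$ is smooth and that

$$\Phi=\min_{y\in\mathbb R^d}\Big\{\sum_j\big[\log(2\cosh y_j)-m_jy_j\big]+\log\frac{1+\alpha\prod_j\tanh y_j}{1+\alpha}\Big\}.\tag{2}$$

At the minimizer, write $u_j=\tanh y_j$ and $\hat y_j=\operatorname{artanh}(\alpha\prod_{k\ne j}u_k)$. Let $\Sigma$ be the covariance matrix of the signs $(-1)^{X_j}$ under the maximizing law. Then

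$$m_j=\tanh(y_j+\hat y_j),\qquad \frac{\partial\Psi}{\partial m_j}=\hat y_j,\qquad \nabla_m^2\Phi=-\Sigma^{-1}.\tag{3}$$

In particular $\Psi$ is Lipschitz, since $|\hat y_j|\le\operatorname{artanh}\alpha$.

**Lemma 2.**

*(a) Replacing every $x_j$ by $\min\{x_j,1-x_j\}$ does not decrease $\Psi$.*

*(b) If $x\in(0,1/2]^d$, $j\ne k$ and $u_k<0$, then $m_j-m_k\ge(1-\alpha)|u_k|$.*

*Proof.* (a) By continuity we may assume that $x$ is interior. Let $y$ attain (2) for the vector $(|m_j|)$. We change signs in $y$ to get a point $y'$ at which the objective for $m$ is no larger.

If all $y_j\ge0$, choose the signs so that $m_jy_j'=|m_j|y_j$. The product in (2) cannot increase. If some $y_k<0$, do the same for $j\neq k$, and choose the sign of $y_k'$ to preserve the product. In this case $-m_ky_k'\le|m_ky_k|=-|m_k|y_k$, as required.

(b) With $b=\alpha\prod_{l\ne j,k}u_l$, Eq. (3) gives

$$m_j\pm m_k=\frac{(u_j\pm u_k)(1\pm b)}{1+bu_ju_k}.$$

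The sum is nonnegative, so $u_j\ge|u_k|$. The difference is then at least $2|u_k|(1-\alpha)/2$. ∎

The next lemma is the diagonal dominance property.

**Lemma 3.** *Suppose that all $u_j>0$, and put $K_{jk}=\Sigma_{jk}/(m_jm_k)$. There are numbers $\kappa_S>0$, indexed by the sets $S\subseteq\{1,\dots,d\}$ of size one or two and continuous in $u$, such that*

$$K_{jk}=\sum_{S\ni j,k}\kappa_S\qquad\text{for all }j,k .$$

*Proof.* It suffices to show that $K_{jk}>0$ and $K_{jj}>\sum_{k\ne j}K_{jk}$. Put $P=\alpha\prod_ju_j$ and $\varphi(s)=P(1-s)/(s+P)$. We have

$$m_j=\frac{u_j^2+P}{u_j(1+P)},\qquad \Sigma_{jj}=1-m_j^2,\qquad \Sigma_{jk}=\frac{\partial m_j}{\partial y_k}=\frac{P(1-u_j^2)(1-u_k^2)}{u_ju_k(1+P)^2}\quad(j\ne k).$$

Substitution gives

$$K_{jk}=\frac{\varphi(u_j^2)\varphi(u_k^2)}{P}\quad(j\ne k),\qquad K_{jj}=\frac{\varphi(u_j^2)\varphi(P^2/u_j^2)}{P}.$$

For $s,s'\in(0,1]$ with $ss'\ge P^2$,

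$$\varphi(ss')-\varphi(s)-\varphi(s')=\frac{P(1-s)(1-s')(ss'-P^2)}{(ss'+P)(s+P)(s'+P)}\ge0 .$$

Every partial product of $P^2/u_j^2=\alpha^2\prod_{k\ne j}u_k^2$ is at least $P^2$. Therefore

$$\varphi(P^2/u_j^2)\ge\varphi(\alpha^2)+\sum_{k\ne j}\varphi(u_k^2),$$

and $\varphi(\alpha^2)>0$ makes the dominance strict. ∎

## 4. Growth Rate on a Random Tree

An edge-type may be shared by many node-types, so its two ends need not have the same marginal. We remove this difficulty by passing to a tree.

Fix an even state $q$. Give the root node-type $a$ and local word $X$ with mass $\nu_aq_a(X)$. To each open socket, attach independently a node of the opposite side. Its node-type $a'$, its socket and its word $X'$ are chosen with probability proportional to $\nu_{a'}q_{a'}(X')$, among the choices that match the edge-type and the bit. Continue in this way. Let $T$ be the resulting tree with its node-types and socket numbers, *but without the bits*.

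Write $\mathbb E_{\rm v}$ and $\mathbb E_{\rm c}$ for integration over trees rooted at a variable node $v$ and at a check node $c$. These are finite measures, and $\mathbb E_{\rm v}\tau_v=1$. Define $\mathbb E_{\rm e}$ by starting from an edge. This edge has type $i$ with mass $E_i$ and carries a one with probability $p_i$, and both sides are grown independently.

For any bounded function $\chi$ of the tree, its bits and a marked edge $j$,

$$\mathbb E_{\rm v}\sum_{j\ni v}\chi(j)=\mathbb E_{\rm e}\,\chi=\mathbb E_{\rm c}\sum_{j\ni c}\chi(j).\tag{4}$$

Indeed, the type and the bit of the marked edge have the same mass in all three cases. Given these, the two sides are independent and follow the same rule. By (4), a property that holds almost everywhere at the root holds almost everywhere at all nodes simultaneously.

A *profile* is a measurable function $x_v\in[0,1]$ of $T$ rooted at a variable node $v$. Moving the root assigns a value to each variable node of $T$. Define

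$$\mathcal F(x):=\mathbb E_{\rm v}h(x_v)+\mathbb E_{\rm c}\Psi\big((x_v)_{v\sim c}\big),\qquad w(x):=\mathbb E_{\rm v}\tau_vx_v .$$

The profile $x^0_v:=\Pr(X_v=1\mid T)$ satisfies $w(x^0)=w(q)$.

**Lemma 4.** *For every profile $x$ there is a state $\tilde q$ with $w(\tilde q)=w(x)$ and*

$$F_\eta(\tilde q)\ge F(q)+\mathcal F(x)-\mathcal F(x^0).$$

*Proof.* Given $T$, draw a new word $\tilde X$ at the root. At a variable node $v$, or at an edge of $v$, it is a bit with mean $x_v$. At a check node it has the law attaining $\Phi$. Let $\tilde q_a$ be its law given the node-type $a$. Identity (4) holds also for functions of $T$, $j$ and $\tilde X_j$. Thus $\tilde q$ is a state of weight $w(x)$.

For a node $o$, let $T_o^r$ be the ball of radius $r$ around $o$. For an edge $j=\{v,c\}$, let $U$ and $W$ be $T_v^r$ and $T_c^r$ with $j$ marked, and put $T_j^{r+1}=(U,W)$. Let $T_j^0$ be the edge-type of $j$. Each of $U$ and $W$ determines $T_j^r$.

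Let $\mathbb H_{\rm n}$ and $\mathbb H_{\rm e}$ denote conditional entropies integrated with respect to $\mathbb E_{\rm v}+\mathbb E_{\rm c}$ and $\mathbb E_{\rm e}$. For $Y=X$ or $Y=\tilde X$, set

$$B_r(Y):=\mathbb H_{\rm n}(Y_o\mid T_o^r)-\mathbb H_{\rm e}(Y_j\mid T_j^r).$$

By the chain rule,

$$B_r(Y)-B_{r+1}(Y)=C_r+\mathbb H_{\rm e}(T_j^{r+1}\mid T_j^r,Y_j)-\mathbb H_{\rm n}(T_o^{r+1}\mid T_o^r,Y_o),$$

where $C_r$ depends only on the law of $T$. The ball $T_o^{r+1}$ is determined by $T_o^r$ and the marked balls of radius $r$ around the neighbors of $o$. Subadditivity, monotonicity under conditioning and (4) give

$$\mathbb H_{\rm n}(T_o^{r+1}\mid T_o^r,Y_o)\le\mathbb H_{\rm e}(W\mid U,Y_j)+\mathbb H_{\rm e}(U\mid W,Y_j)\le\mathbb H_{\rm e}(U,W\mid T_j^r,Y_j).$$

For $Y=X$ both inequalities are equalities. This is because the branches at a node or an edge grow independently given its word, and each depends only on the type and the bit of its own edge. Hence $B_r(\tilde X)-B_r(X)$ is nonincreasing in $r$. By martingale convergence,

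$$F(\tilde q)-F(q)=B_0(\tilde X)-B_0(X)\ge B_\infty(\tilde X)-B_\infty(X),$$

where $B_\infty$ is conditioned on all of $T$. Adding the cost of the odd checks turns $F(\tilde q)$ into $F_\eta(\tilde q)$ and $B_\infty(\tilde X)$ into $\mathcal F(x)$. Finally, $B_\infty(X)\le\mathcal F(x^0)$ by (4) and the definition of $\Phi$. ∎

## 5. Lower Bound on the Growth Rate

Keep $q$ and $\eta$ fixed, and define

$$g(\omega):=\sup\{\mathcal F(x): 0\le x\le1/2,\ w(x)=\omega\}.$$

Thus $g=-\infty$ for $\omega>1/2$. The functional $\mathcal F$ is uniformly continuous in $L^1(\mathbb E_{\rm v})$. The weight of a profile can be moved by any amount within $[0,1/2]$ through a change of the same $L^1$ size. Hence $g$ is continuous on $[0,1/2]$.

**Lemma 5.** *Let $0<\theta\le2$ and $0\le\omega_1<\omega_2<\omega_3\le\theta/2$. Then*

$$(g-h_\theta)(\omega_2)\le\max\{(g-h_\theta)(\omega_1),\ (g-h_\theta)(\omega_3)\}.$$

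*Proof.* Suppose not. Fix $\beta>0$ so small that the inequality also fails with $\phi=(1+\beta)h_\theta$ in place of $h_\theta$. By (1), on $(0,\theta/2)$ we have

$$\phi'>0,\qquad -\phi''(\omega)\ge(1+\beta)\frac{1+e^{-\phi'(\omega)}}{\omega}.\tag{5}$$

Fix $\epsilon>0$ with $\epsilon/(1-e^{-\epsilon})\le1+\beta/2$. Below, $\zeta\in(0,1)$ is small, and the constants in $O(\cdot)$ do not depend on it. The proof has four steps.

*Step 1: A maximizer.* We use the argument of Borwein and Preiss [16]. The profiles with $0\le x\le1/2$ and $\omega_1\le w(x)\le\omega_3$ form a closed, bounded, convex set $\mathcal X\subset L^2(\mathbb E_{\rm v})$. Put

$$\mathcal G_1(x)=\mathcal F(x)-\phi(w(x))-2\zeta\,\mathbb E_{\rm v}x_v .$$

For $r\ge1$, choose $x^r\in\mathcal X$ within $8^{-r}$ of the supremum of $\mathcal G_r$, and set

$$\mathcal G_{r+1}(x)=\mathcal G_r(x)-\zeta^32^{-r}\|x-x^r\|^2 .$$

Comparing $x^{r+1}$ with $x^r$ gives $\zeta^32^{-r}\|x^{r+1}-x^r\|^2\le2\cdot8^{-r}$, so the sequence converges. The $\mathcal G_r$ are continuous and converge uniformly. Hence the limit $x$ of the sequence maximizes

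$$\mathcal G(x):=\mathcal G_1(x)-\zeta^3\|x-\bar x\|^2,\qquad \bar x=\sum_{r\ge1}2^{-r}x^r\in\mathcal X,$$

over $\mathcal X$. The perturbation of $\mathcal F-\phi(w)$ is $O(\zeta)$. So for small $\zeta$, the weight $\omega:=w(x)$ stays in a fixed compact subinterval of $(\omega_1,\omega_3)$. We write $\phi'$ and $\phi''$ for the derivatives at $\omega$, and put $t=e^{-\phi'}<1$.

*Step 2: The messages are positive.* The profile $x$ is essentially bounded away from 0. Otherwise, replacing it by $\max\{x,\delta\}$ for a small $\delta$ would increase $\mathcal G$, since $h'(\delta)\to\infty$ and the other terms are Lipschitz near $x$.

Each check of $T$ therefore defines numbers $y_j,u_j,\hat y_j$ on its edges, as in Section 3. We may slightly increase $m_v=1-2x_v$ on any measurable set. By (3), maximality gives

$$\operatorname{artanh}m_v\ge\frac{\tau_v\phi'+\zeta}{2}+\sum_{j\ni v}\hat y_j,\qquad\text{and so}\qquad y_j\ge\frac\zeta2+\sum_{k\ni v,\,k\ne j}\hat y_k\quad(j\ni v).\tag{6}$$

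Suppose that $y_j<0$ for an edge $j$ of $v$. By (6), some edge $k$ of $v$ has $\hat y_k\le-\zeta/(2D)$. The check of $k$ then has another edge $l$, leading to a variable node $v'$, with $u_l\le-\tanh(\zeta/(2D))$. Lemma 2(b) gives

$$m_{v'}\le m_v-(1-\alpha)\tanh(\zeta/(2D)).$$

Since $y_l<0$, we can repeat this indefinitely, which contradicts $m\ge0$.

Thus all $y_j$ and $\hat y_j$ are nonnegative. Using (6) again, we obtain

$$y_j\ge\frac\zeta2,\qquad m_v\ge\tanh\frac\zeta2,\qquad 1-x_v\ge\frac1{1+t}\ \text{ if }\tau_v=1.\tag{7}$$

In particular, the $u_j$ lie in a compact subset of $(0,1)$, and $x$ takes values in a compact subset of $(0,1/2)$. Every bounded direction is therefore feasible with both signs.

*Step 3: A test direction.* Put $K_v=(1-m_v^2)/m_v^2$. Lemma 3 attaches weights $\kappa_S$ to the sets $S$ of one or two edges at each check, and $\sum_{S\ni j}\kappa_S=K_v$ for each edge $j$ of $v$. Consider the equations

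$$z_j=\epsilon\tau_vm_v+\sum_{k\ni v,\,k\ne j}\hat z_k,\qquad K_ve^{-\hat z_j}=\sum_{S\ni j}\kappa_S\exp\Big(-\sum_{k\in S\setminus\{j\}}z_k\Big).$$

Iteration from $\hat z=0$ is nondecreasing. It is uniformly bounded, because $\hat z_j\le\log(K_v/\kappa_{\{j\}})$. So it converges to a bounded, nonnegative, measurable solution. Define

$$z_v=\epsilon\tau_vm_v+\sum_{j\ni v}\hat z_j,\qquad z_S=\sum_{j\in S}z_j,\qquad \sigma_v=1-e^{-z_v},\qquad \sigma_S=1-e^{-z_S}.$$

For each edge $j$ of $v$ we have $z_v=z_j+\hat z_j$, and hence

$$K_v\sigma_v=\sum_{S\ni j}\kappa_S\sigma_S .\tag{8}$$

Our direction is $\dot m_v:=m_vK_v\sigma_v$. By (7), $0\le\dot m_v\le1/m_v=O(1/\zeta)$.

Put $J:=\mathbb E_{\rm v}\tau_v\dot m_v$, so that the weight changes at rate $-J/2$. A transmitted node has $\sigma_v\ge1-e^{-\epsilon m_v}\ge(1-e^{-\epsilon})m_v$. Also $m_v^2K_v=4x_v(1-x_v)$. Therefore (7) gives

$$J\ge4(1-e^{-\epsilon})\frac{\omega}{1+t}.\tag{9}$$

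*Step 4: The second derivative.* Let $d_v$ be the degree of $v$. By (3) and (4), the second derivative of $\mathcal F$ in the direction $\dot m$ is $-\mathcal Q$, where

$$\mathcal Q=\mathbb E_{\rm c}\,\dot m^{\mathsf T}\Sigma^{-1}\dot m-\mathbb E_{\rm v}(d_v-1)K_v\sigma_v^2 .$$

At a check, write $s_S=\sum_{j\in S}m_js_j$ for a vector $s$. Lemma 3 and (8) give

$$\dot m^{\mathsf T}\Sigma^{-1}\dot m=\max_s\{2s^{\mathsf T}\dot m-s^{\mathsf T}\Sigma s\}=\max_s\sum_S\kappa_S(2\sigma_Ss_S-s_S^2)\le\sum_S\kappa_S\sigma_S^2 .$$

Now let

$$G(\sigma):=\int_0^1\sigma(1-\sigma)^\lambda\,d\lambda .$$

Each integrand is concave on $[0,1)$, so $G$ is concave. Moreover $G(\sigma)\le\sigma$, and $\sigma^2=zG(\sigma)$ when $\sigma=1-e^{-z}$. Jensen's inequality and (8) yield

$$\sum_S\kappa_S\sigma_S^2=\sum_{j\ni c}z_j\sum_{S\ni j}\kappa_SG(\sigma_S)\le\sum_{j=\{v,c\}}z_jK_vG(\sigma_v).$$

We move the last sum to the variable side by (4). There $\sum_{j\ni v}z_j=(d_v-1)z_v+\epsilon\tau_vm_v$. The term $(d_v-1)z_v$ cancels the second term of $\mathcal Q$ exactly, which leaves

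$$\mathcal Q\le\epsilon\,\mathbb E_{\rm v}\tau_vm_vK_vG(\sigma_v)\le\epsilon J .$$

Since $x$ maximizes $\mathcal G$,

$$-\phi''\frac{J^2}{4}\le\mathcal Q+\frac{\zeta^3}{2}\|\dot m\|^2\le\epsilon J+O(\zeta).$$

By (9), $J$ is bounded below independently of $\zeta$, and

$$-\phi''\le\frac{4\epsilon}{J}+O(\zeta)\le\Big(1+\frac\beta2\Big)\frac{1+t}{\omega}+O(\zeta).$$

For small $\zeta$ this contradicts (5). ∎

Returning to the ensemble, we obtain the lower bound.

**Theorem 1.** *For every binary MET-LDPC code ensemble and every $\omega_0$ with $\gamma(\omega_0)>-\infty$, there is $\theta\in[0,1]$ such that*

$$\gamma(\omega)\ge\gamma(\omega_0)+h_\theta(\omega)-h_\theta(\omega_0)\qquad\text{for all }0\le\omega\le\theta/2 .$$

*Proof.* Let $q$ attain $\gamma(\omega_0)$ in Lemma 1, and fix $\eta$. The profile $\min\{x^0,1-x^0\}$ has some weight $\omega_*\le\min\{\omega_0,1/2\}$. Lemma 2(a) gives $g(\omega_*)\ge\mathcal F(x^0)$.

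We claim that there is $\theta\in[2\omega_*,1]$ for which $\omega_*$ minimizes $g-h_\theta$ on $[0,\theta/2]$. If $\omega_*=0$, take $\theta=0$. Otherwise, let $\Theta_-$ be the set of $\theta\in[2\omega_*,1]$ for which $\omega_*$ is a minimizer on $[0,\omega_*]$. Let $\Theta_+$ be the corresponding set for $[\omega_*,\theta/2]$.

Both sets are closed, and they cover $[2\omega_*,1]$ by Lemma 5. Clearly $2\omega_*\in\Theta_+$. Next apply Lemma 5 with $\theta>1$, $\omega_2=\omega_*$ and $\omega_3=\theta/2$, where $g(\omega_3)=-\infty$. Letting $\theta\downarrow1$ shows that $1\in\Theta_-$. The two sets therefore intersect, which proves the claim.

Call this value $\theta_\eta$. By Lemma 4 and $\omega_*\le\omega_0$, every $\omega\le\theta_\eta/2$ satisfies

$$\max_{\tilde q:\,w(\tilde q)=\omega}F_\eta(\tilde q)\ge\gamma(\omega_0)+h_{\theta_\eta}(\omega)-h_{\theta_\eta}(\omega_0).$$

Let $\eta\to0$ along a sequence on which $\theta_\eta\to\theta$. Given $\omega\le\theta/2$, take maximizing states at the weights $\min\{\omega,\theta_\eta/2\}$ and pass to a convergent subsequence. Since $F$ is bounded and $\log\eta\to-\infty$, the limit is an even state, and its weight is $\omega$. The theorem follows from $F\ge F_\eta$ and Lemma 1. ∎

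## 6. Construction of Ensembles Meeting the Bound

We first rewrite Theorem 1 for $\Gamma$. Apply it at a point of $[0,\omega_0]$ where $\gamma$ equals $\Gamma(\omega_0)$. Since $h_\theta$ is nondecreasing and is constant beyond $\theta/2$, we find that for every $\omega_0\in[0,1]$ there is $\theta\in[0,1]$ with

$$\Gamma(\omega)\ge\Gamma(\omega_0)+h_\theta(\omega)-h_\theta(\omega_0)\qquad\text{for all }\omega\in[0,1].\tag{10}$$

We now generalize the example of Section 2. Split $n$ transmitted variable nodes into $k$ equal blocks, and choose positive rationals $\rho_1,\dots,\rho_k$. Layer $i$ consists of $\rho_in$ checks of even degree $\Delta$, all of whose sockets have edge-type $i$. Each node in blocks $i,\dots,k$ has $\rho_i\Delta k/(k-i+1)$ sockets of this type. We let $\Delta$ run over values that make these numbers integers, each at least 3.

We call this a *staircase ensemble*. Its design rate is $1-\sum_i\rho_i$. Put $c_j=-(\rho_1+\dots+\rho_j)\log2$, with $c_0=0$.

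**Lemma 6.** *As $\Delta\to\infty$, the cumulative growth rate of the staircase ensemble converges uniformly to $\max_{0\le j\le k}\{c_j+h_{j/k}(\omega)\}$.*

*Proof.* Let $x_i$ be the fraction of ones in block $i$, and let $p_i$ be the average of $x_i,\dots,x_k$. By Lemma 1, $\Gamma(\omega)$ is the maximum of

$$\frac1k\sum_ih(x_i)+\sum_i\rho_i\psi(p_i)\qquad\text{subject to}\qquad\frac1k\sum_ix_i\le\omega,$$

where

$$\psi(p)=\inf_{u>0}\log\frac{(1+u)^\Delta+(1-u)^\Delta}{2u^{\Delta p}}-\Delta h(p).$$

We have $\psi(0)=\psi(1)=0$. Dropping $(1-u)^\Delta$ gives a lower bound, and taking $u=p/(1-p)$ gives an upper bound:

$$-\log2\le\psi(p)\le\log\frac{1+(1-2p)^\Delta}{2}\le0 .$$

For $j\ge1$, take $x_1=\dots=x_j=\min\{k\omega/j,1/2\}$ and set the other $x_i$ to zero. This shows $\Gamma\ge c_j+h_{j/k}$. The case $j=0$ is given by $x=0$.

Conversely, fix $0<\delta<1/2$ and a feasible $x$. Let $j\ge0$ be the largest index such that $p_1,\dots,p_j\in[\delta,1-\delta]$. By concavity of $h$, the first $j$ blocks contribute at most $h_{j/k}(\omega)$, and the remaining blocks contribute at most $h(\delta)$. The layers contribute at most $c_j+(1-2\delta)^\Delta\sum_i\rho_i$. Let $\Delta\to\infty$ and then $\delta\to0$. ∎

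This leads to the characterization.

**Theorem 2.** *For $f:[0,1]\to\mathbb R$ with $f(0)=0$, the following are equivalent.*

1. *$f$ is a pointwise limit of cumulative growth rates of binary MET-LDPC code ensembles.*
2. *$f(\omega)=\sup_{0\le\theta\le1}\{c(\theta)+h_\theta(\omega)\}$ for some $c:[0,1]\to[-\infty,\infty)$.*
3. *$f$ is a uniform limit of cumulative growth rates of staircase ensembles whose design rates tend to $f(1)/\log2$.*

*Proof.* Assume 1. Property (10) passes to pointwise limits, because $\theta$ ranges over a compact set. So 2 holds with

$$c(\theta)=\inf_\omega\{f(\omega)-h_\theta(\omega)\}.\tag{11}$$

Assume 2. We may replace $c$ by (11), which is continuous and nonincreasing. Since $f$ is nondecreasing, $c(0)=0$. Every $h_\theta-h_1$ is nonincreasing, so $f-h_1$ is nonincreasing and $c(1)=f(1)-\log2$.

Given $k$, choose positive rationals $\rho_i$ with $|c_j-c(j/k)|\le1/k$ for all $j$. As $k\to\infty$, the function $\max_j\{c_j+h_{j/k}\}$ tends uniformly to $f$, and $1-\sum_i\rho_i$ tends to $f(1)/\log2$. Lemma 6 gives 3.

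Finally, 3 trivially implies 1. ∎

The condition $f(0)=0$ is only a normalization. The implication from 1 to 2 does not use it. Conversely, any value $f(0)>0$ is approached by adding isolated punctured nodes.

Staircase ensembles are unpunctured and have no variable nodes of degree one or two. Thus, when degrees are unrestricted, these features add nothing to the closure of the cumulative growth rates that vanish at zero.

## 7. Relation with Rate and Minimum Distance

We first give the local form of (10). Suppose that $\Gamma$ has a positive derivative at $\omega\in(0,1)$, and write it as $-\log t$, following [8]. The curve in (10) is tangent to $\Gamma$ there, so (1) determines its parameter:

$$\theta=\omega\Big(1+\frac1t\Big)\le1 .$$

This parameter is nondecreasing on the set of such points. Indeed, let $\omega<\omega'$ have parameters $\theta$ and $\theta'$. Using (10) at both points gives

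$$h_\theta(\omega')-h_\theta(\omega)\le h_{\theta'}(\omega')-h_{\theta'}(\omega),$$

which by (1) is impossible if $\theta'<\theta$. Where $\Gamma''$ also exists, (1) and (10) give

$$\Gamma''(\omega)\ge-\frac{1+t}{\omega}.$$

The envelope property also bounds $\Gamma$ from above. The condition $\Gamma(\delta)=0$ below holds whenever $\gamma\le0$ on $[0,\delta]$, as in the usual first-moment proof of relative distance $\delta$.

**Theorem 3.** *Let a binary MET-LDPC code ensemble satisfy $\Gamma(\delta)=0$ and $\Gamma(1)=R\log2>0$, where $0<\delta<1/2$. There is a unique $\theta_*\in(2\delta,1]$ with $\theta_*\log2-h_{\theta_*}(\delta)=R\log2$, and*

$$\Gamma(\omega)\le\max\{0,\ h_{\theta_*}(\omega)-h_{\theta_*}(\delta)\}\qquad\text{for all }\omega\in[0,1].$$

*The right-hand side is itself a uniform limit of cumulative growth rates.*

*Proof.* The function $\theta\mapsto h_\theta(1)-h_\theta(\delta)$ is continuous, vanishes for $\theta\le2\delta$ and is strictly increasing afterwards. By (10) with $\omega_0=1$ and $\omega=\delta$, it is at least $R\log2$ for some $\theta\le1$. This gives $\theta_*$.

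The bound is clear up to $\delta$. Let $\omega_0>\delta$, and take $\theta$ from (10). If $\theta\le\theta_*$, evaluating (10) at $\delta$ gives

$$\Gamma(\omega_0)\le h_\theta(\omega_0)-h_\theta(\delta)\le h_{\theta_*}(\omega_0)-h_{\theta_*}(\delta).$$

If $\theta\ge\theta_*$, evaluating it at 1 gives

$$\Gamma(\omega_0)\le R\log2-h_\theta(1)+h_\theta(\omega_0)\le R\log2-h_{\theta_*}(1)+h_{\theta_*}(\omega_0),$$

which is the same bound. The last assertion follows from Theorem 2. ∎

In other words, the largest spectrum allowed by a given rate and distance is that of a random linear code on $\theta_*n$ coordinates, padded with zeros.

These bounds do not follow from linearity alone. Ashikhmin, Barg and Vlăduţ [17] constructed binary linear codes with linear minimum distance and exponentially many codewords of minimum weight. The cumulative exponent of such codes jumps at the relative distance, whereas every function in Theorem 2 is continuous.

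## 8. Conclusion

We proved a lower bound on the growth rate of every binary MET-LDPC code ensemble, and we constructed ensembles showing that it determines the closure of the cumulative growth rates. The construction uses growing degrees and a growing number of edge-types. It remains open to characterize the growth rates attainable under a fixed bound on the degrees, and the possible shapes of $\gamma$ where it lies strictly below $\Gamma$.
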